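# Lower Bounds for Computing the Compact Representation of the Full Broyden Class in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that the recursion used to compute the compact representation of the full Broyden class cannot be avoided, even approximately. Fix any Broyden parameter $\phi\notin[0,1]$ and any $\epsilon>0$. We construct a periodic sequence of pairs in two variables on which the updates are chaotic, although every matrix stays within $\epsilon$ of the identity and every pair satisfies $\|y-s\|<\epsilon\|s\|$. Consequently, an arithmetic circuit that approximates the result of $m$ updates, to an accuracy depending only on $\phi$ and $\epsilon$, has depth $\Omega(m)$, or $\Omega(\sqrt m)$ if it may test signs. When the dimension is allowed to grow, the same approximation problem is P-hard, and so is approximating a linear solve or the largest eigenvalue. The condition on $\phi$ is sharp: in the restricted class, polylogarithmic depth suffices whenever the eigenvalues are bounded above and away from zero. Without such bounds, every rational $\phi\in(0,1)$ is at least as hard as evaluating comparator circuits.

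## 1. Introduction

A quasi-Newton method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ replaces the Hessian by a matrix built from the pairs
$$s_j=x_{j+1}-x_j\quad\text{and}\quad y_j=\nabla f(x_{j+1})-\nabla f(x_j).$$
In the Broyden class, this matrix is defined by
$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{y_j^Ts_j}+\phi_j(s_j^TB_js_j)w_jw_j^T,\qquad w_j=\frac{y_j}{y_j^Ts_j}-\frac{B_js_j}{s_j^TB_js_j}.\tag{1}$$
The parameters $\phi_j\in[0,1]$ form the *restricted* class, whose endpoints are BFGS ($\phi_j=0$) and DFP ($\phi_j=1$). Parameters outside this interval, especially negative ones, have been studied because they can outperform BFGS [2, 19].

DeGuchy, Erway and Marcia [6] extended the compact representation $B_m=B_0+\Psi M\Psi^T$ from the restricted class to all real parameters, with applications to linear solves and eigenvalues. Their formula for $M$ contains the numbers $s_j^TB_js_j$, so they build $M$ in $m$ consecutive stages. For BFGS, by contrast, $M^{-1}$ can be read off from inner products of the data. A limited-memory method usually rescales $B_0$ at each iteration, and all $m$ stages must then be repeated. It is natural to ask whether some other formula or algorithm could avoid them, at least to modest accuracy on well-conditioned data.

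In this paper, we show that the answer is no for every fixed $\phi\notin[0,1]$. Theorem 1 gives an unconditional lower bound, linear in $m$, on the depth of arithmetic circuits. Theorem 2 shows that the updates can simulate any Boolean circuit. Both results hold with all matrices arbitrarily close to the identity, and their constants depend on $\phi$ and on that closeness. The pairs can be taken from a strongly convex function, but we do not claim that a line-search method generates them. We also show that the lower bounds stop exactly at the boundary of the restricted class.

The paper has six sections. Section 2 reviews the compact representation and earlier work on parallel evaluation. Section 3 proves the depth bound. Section 4 proves P-hardness for linear systems and eigenvalues. Section 5 treats the restricted class, and Section 6 concludes.

### 1.1. Notation and assumptions

We write $\|\cdot\|$ for the two-norm, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the largest absolute row and column sums, and $\preceq$ for the semidefinite order. With
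$$\tau=1-\phi,\qquad a=s^TBs,\qquad b=y^Ts,$$
one update is
$$F(B;s,y)=B-\frac{\tau}{a}Bss^TB-\frac{\phi}{b}\left(Bsy^T+ys^TB\right)+\frac{b+\phi a}{b^2}yy^T.\tag{2}$$
The following standard properties are immediate from (2).

- **(P1)** $F(B;s,y)s=y$, and $F(B;s,y)=B$ if $Bs=y$.
- **(P2)** $F(W^TBW;W^{-1}s,W^Ty)=W^TF(B;s,y)W$ for nonsingular $W$.
- **(P3)** If $v$ is an eigenvector of $B$, the pair $(v,\lambda v)$ replaces its eigenvalue by $\lambda$ and changes nothing else.
- **(P4)** The pair $(e_i,e_i)$ replaces row and column $i$ by $e_i$. It subtracts $\tau uu^T/B_{ii}$ from the remaining block, where $u$ is the off-diagonal part of column $i$. We call this pair the *reset* of coordinate $i$.

A *program* is a finite list of pairs. For $0<\epsilon\le 1/2$, the run of a program from $B_0$ is *$\epsilon$-tame* if
$$\|y_j-s_j\|<\epsilon\|s_j\|\quad\text{and}\quad\|B_j-I\|<\epsilon$$
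for all of its pairs and all of its matrices. In such a run, every $B_j$ is positive definite and every $y_j^Ts_j$ is positive.

## 2. The compact representation and its evaluation

Let $S=(s_0\ \cdots\ s_{m-1})$ and $Y=(y_0\ \cdots\ y_{m-1})$. Let $L$ and $D$ be the strictly lower triangular and diagonal parts of $S^TY$. When no update is the symmetric rank-one (SR1) update, the representation in [6] has
$$\Psi=(B_0S\ \ Y),\qquad M=\begin{pmatrix}-S^TB_0S+\Gamma&-L+\Gamma\\-L^T+\Gamma&D+\Gamma\end{pmatrix}^{-1},$$
where $\Gamma$ is diagonal with entries
$$\gamma_j=-\phi_j\left(\frac{1-\phi_j}{s_j^TB_js_j}+\frac{\phi_j}{y_j^Ts_j}\right)^{-1}.\tag{3}$$
The BFGS case, where $\Gamma=0$, and the SR1 case are due to Byrd, Nocedal and Schnabel [3]. The restricted class was treated by Erway and Marcia [8]. Lukšan and Vlček [14] gave another recursive formulation for the Broyden class. Explicit representations have since been found for exact line searches [7] and for other families of rank-two updates [1].

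### 2.1. Parallel evaluation of recurrences

An *arithmetic circuit* has two-input gates $+,-,\times,\div$ and arbitrary real constants, and it must not divide by zero on its allowed inputs. Its *depth* is the length of its longest path, which is its running time with unlimited processors. Algorithm 1 of [6] has depth $O(m\log m+\log n)$ when $B_0$ is a multiple of the identity. For BFGS and DFP, parallel matrix inversion [5] gives depth $O(\log^2m+\log n)$.

In the Boolean model, NC consists of the problems solvable in polylogarithmic time with polynomially many processors. A P-hard problem is not in NC unless $\mathrm P=\mathrm{NC}$. We use the fact that evaluating a topologically ordered circuit of NAND gates is P-complete under logarithmic-space reductions [10].

Kung [12] used degree growth to bound the speedup available for the exact evaluation of nonlinear recurrences. Such bounds do not exclude fast approximations. To exclude them we count oscillations, as Telgarsky [16] did for neural networks. Gonzalez et al. [9] related chaos to the slow convergence of parallel Newton methods. P-completeness is known for Gaussian elimination with pivoting [18] and for the Householder and Givens factorizations [13]. We know of no earlier approximation lower bounds of these kinds for quasi-Newton updates.

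## 3. A lower bound for every parameter outside the restricted class

In this section, we construct a program that folds an interval of diagonal matrices onto itself. Throughout Sections 3 and 4, every update uses the same $\phi\notin[0,1]$, and $\epsilon\in(0,1/2]$ is fixed. The assumption on $\phi$ says that
$$\nu=-\phi\tau>0.$$
We first record how a program acts on coordinates that it does not use.

**Lemma 1.** *Suppose that all pairs of a program are supported on a set $U$ of coordinates, listed first. Then the program acts by*
$$\begin{pmatrix}A&X\\X^T&C\end{pmatrix}\mapsto\begin{pmatrix}\mathcal F(A)&T(A)X\\X^TT(A)^T&C+X^TN(A)X\end{pmatrix},\tag{4}$$
*where $\mathcal F$ is its action on $\mathbb R^U$, and $T$ and $N$ are rational functions of $A$ and the pairs. The matrices $T$ multiply when programs are composed. For a single pair,*
$$T(A)=I-\left(\frac{\phi}{b}y+\frac{\tau}{a}As\right)s^T,\qquad\text{so that}\qquad s^TT(A)=0.\tag{5}$$

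**Proof.** For one pair, (2) gives (4) and (5) with $N=-\tau ss^T/a$. Composing two maps of the form (4) gives $T=T_2T_1$ and $N=N_1+T_1^TN_2T_1$, where $T_2$ and $N_2$ are evaluated at $\mathcal F_1(A)$. $\square$

Our basic program has two pairs. Let $B=\operatorname{diag}(x,C)$, where the scalar $x$ occupies the *source* coordinate and $C$ has order one or two. The *transfer* with parameters $(p,q,h)$ applies the pair
$$s=\begin{pmatrix}1\\hp\end{pmatrix},\qquad y=\begin{pmatrix}1\\hq\end{pmatrix},$$
and then resets the source.

**Lemma 2.** *The transfer maps $\operatorname{diag}(x,C)$ to $\operatorname{diag}(1,\,C+h^2V+O(h^4))$, where*
$$V=-\tau\left(1+\frac1x\right)Cpp^TC+(\tau-\phi)\left(Cpq^T+qp^TC\right)+\phi(1+x)qq^T.\tag{6}$$
*The remainder and its derivatives in $(x,C)$ are $O(h^4)$ uniformly on compact sets with $x>0$, and the remainder is zero if $p=0$. Moreover, there is an $h^*>0$ such that the run is $\epsilon$-tame whenever $|x-1|,\|C-I\|\le\epsilon/2$ and $\|hp\|,\|hq\|\le h^*$.*

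**Proof.** Here $a=x+h^2p^TCp$ and $b=1+h^2p^Tq$. By (2), the lower block after the first pair is
$$C'=C+h^2\left(-\frac\tau xCpp^TC-\phi(Cpq^T+qp^TC)+(1+\phi x)qq^T\right)+O(h^4).$$
By (P1), the off-diagonal column is $u=h(q-C'p)$ and the source entry is $1-hp^Tu$. The reset therefore subtracts $\tau h^2(q-Cp)(q-Cp)^T+O(h^4)$, which gives (6).

The result is rational in $(h^2,x,C,p,q)$, and its denominators do not vanish at $h=0$. This gives the statement about derivatives. If $p=0$, then $a=x$ and $b=1$, and each expression above is exact. Tameness follows by continuity and compactness, because both updated matrices equal $\operatorname{diag}(1,C)$ when $hp=hq=0$. $\square$

We now fix $\delta>0$ with $7\delta\le\min\{\epsilon/2,\ 2|\phi|(h^*)^2\}$, and set
$$J=[1-\delta,1+\delta],\qquad\widehat J=[1-7\delta,1+7\delta].$$
We take $\delta$ small enough that the four quantities
$$\partial_z\big[(z-c)(\phi c+\tau z)\big],\qquad\partial_z\big[(z-c)(\tau c+\phi z)\big],\qquad\frac{\phi}{z^2}+\tau,\qquad\frac{\tau}{z}+\phi\tag{7}$$
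are positive for all $c,z\in\widehat J$. This is possible because each equals $1$ at $c=z=1$.

A function $g$ on a set $K$ is *realizable* if one program in $\mathbb R^2$ takes $\operatorname{diag}(x,1)$ to $\operatorname{diag}(g(x),1)$ by an $\epsilon$-tame run for every $x\in K$. Compositions of realizable functions are realizable.

We may assume that such a program ends by resetting coordinate 2. By (5), it then has
$$T(\operatorname{diag}(x,1))=\begin{pmatrix}t(x)&*\\0&0\end{pmatrix}.\tag{8}$$
We call $t$ the *multiplier* of the program. Like derivatives, multipliers multiply under composition.

**Lemma 3.** *For any closed intervals $K,K'\subseteq J$ of positive length, there is a realizable increasing bijection from $K$ onto $K'$.*

**Proof.** Use coordinate 2, which holds the value $1$, as the source of a transfer. By (6), the value $z$ in coordinate 1 becomes
$$z+2h^2(q-pz)(\phi q+\tau pz)+O(h^4).$$
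We use three choices of $(p,q)$.

- The choice $(0,1)$ gives the exact translation $z\mapsto z+2\phi h^2$. On $\widehat J$, these translations are tame for all distances up to $7\delta$.
- The choice $(1,c)$ gives $\alpha(z)=z-2h^2(z-c)(\phi c+\tau z)+O(h^4)$. By (P1), $\alpha(c)=c$ exactly.
- The choice $(\phi,-\tau c)$ gives $\beta_h(z)=z+2\nu h^2(z-c)(\tau c+\phi z)+O(h^4)$.

**Case (a):** Suppose $\phi>1$, so that translations move to the right. In $\alpha$, take $c=1-5\delta$. By (7), for small $h$ we have $0<\alpha'<1$ on $\widehat J$. The iterates of $\alpha$ then stay in $\widehat J$ and converge uniformly to $1-5\delta$.

In $\beta_h$, take $c=1-3\delta$. Since $\nu>0$, there is an $h_0$ such that, for $0<h\le h_0$, the transfer is tame and
$$\beta_h'>1\quad\text{and}\quad|\beta_h(z)-z|<\delta\qquad\text{on }\widehat J.$$
The coefficient of $h^2$ changes sign at $c$. After decreasing $h_0$, the map $\beta_{h_0}$ therefore has a fixed point $z^*\in(1-4\delta,1-2\delta)$.

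Iterate $\alpha$ until the image of $K$ is shorter than $K'$ and lies to the left of $z^*$. Translate it so that its left endpoint is $z^*$. Next, apply $\beta_{h_0}$ as many times as possible without making it longer than $K'$. This is a finite number of times, because $\min\beta_{h_0}'>1$, and these intervals lie in $[z^*,z^*+2\delta]\subset\widehat J$.

Since $\beta_0$ is the identity, the intermediate value theorem gives an $h\in[0,h_0)$ for which one application of $\beta_h$ produces exactly the length of $K'$. The left endpoint now lies in $(1-5\delta,1-\delta)$. A translation to the right by at most $6\delta$ carries the interval onto $K'$.

**Case (b):** If $\phi<0$, translations move to the left. The same argument applies with $c=1+5\delta$ in $\alpha$, with $c=1+3\delta$ in $\beta_h$, and with left and right interchanged. $\square$

The next lemma provides a fold. It also provides a map that removes off-diagonal errors, which is needed in Section 4.

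**Lemma 4.** *There are realizable functions $\psi,\chi:J\to J$ with the following properties.*

1. *$\psi''$ does not vanish on $J$, and $\psi'(x_\psi)=0$ at an interior point $x_\psi$.*
2. *$\chi$ is strictly monotone, and its multiplier vanishes at an interior point $x_\chi$.*

**Proof.** Starting from $\operatorname{diag}(x,1)$, apply a transfer with source 1. By (6), coordinate 2 receives the value
$$z(x)=\text{const}+h^2\left(-\frac{\tau p^2}{x}+\phi q^2x\right)+O(h^4),$$
and $z(x)=1+O(h^2)$. Then apply the transfer $(0,1,h)$ with source 2. The result is exactly $\operatorname{diag}\big(1+\phi h^2(1+z(x)),\,1\big)$. For small $h>0$, the run is tame, and the realized function is a nonconstant affine function of $z(x)$ with values in $J$.

For $\psi$, take $p=\sqrt{|\phi|}$ and $q=\sqrt{|\tau|}$. Since $\phi$ and $\tau$ have opposite signs,
$$z(x)=\text{const}\pm\nu h^2\left(x+\frac1x\right)+O(h^4).$$
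Property 1 follows for small $h$.

For $\chi$, take $(p,q)=(\phi,-\tau)$. Then $z'(x)=-\nu h^2(\phi/x^2+\tau)+O(h^4)$, which is negative on $J$ for small $h$ by (7). For the first pair, (5) gives
$$T_{21}=h\phi\tau\left(\frac1b-\frac1a\right),\qquad T_{11}=-h\phi\,T_{21},$$
where $a=x+h^2\phi^2$ and $b=1-h^2\phi\tau$. At $x_\chi=1-\phi h^2$ we have $a=b$, so the first column of $T$ is zero. It remains zero after multiplication on the left by the later factors. $\square$

Lemma 3 now holds with "decreasing" in place of "increasing" as well: move $K$ onto an interval where $\psi$ decreases, apply $\psi$, and move the image onto $K'$. In particular, *any ordered pair of distinct points of $J$ can be sent to any other by a realizable function.*

We can now prove the depth bound. Its only variable input is the scaling of the initial matrix.

**Theorem 1.** *Let $\phi\notin[0,1]$ and $0<\epsilon\le1/2$. There are a number $\delta>0$, an integer $\ell$, and an $\ell$-periodic sequence of pairs in $\mathbb R^2$ for which the run from $B_0=\xi I$ is $\epsilon$-tame for every $\xi\in J=[1-\delta,1+\delta]$. For each $k\ge1$ and $m=k\ell$, the following hold.*

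1. *There are points $\xi_0<\xi_1<\dots<\xi_{2^k}$ in $J$ at which $B_m$ alternates between $\operatorname{diag}(1-\delta,1)$ and $\operatorname{diag}(1+\delta,1)$.*
2. *Suppose that an arithmetic circuit with input $\xi$ approximates one of $(B_m)_{11}$, $(B_m^{-1})_{11}$ or $\lambda_{\max}(B_m)$ with error less than $\delta/2$ on $J$. Then its depth is at least $k$.*
3. *If the circuit may also use the gate $\operatorname{sign}(\cdot)$, its depth is at least $\sqrt{2k}-4$.*

**Proof.** Choose $u<x_\psi<v$ in $J$ with $\psi(u)=\psi(v)$. By Lemma 3, there are realizable increasing bijections $\mu_1:J\to[u,v]$ and $\mu_2:\psi([u,v])\to J$. The function
$$\Theta=\mu_2\circ\psi\circ\mu_1$$
is realizable. It has two monotone branches, each of which maps onto $J$.

Let one period consist of the reset of coordinate 2 followed by the program for $\Theta$. Then the run is tame and $B_{k\ell}=\operatorname{diag}(\Theta^k(\xi),1)$, where $\Theta^k$ is the $k$th iterate. By induction, $\Theta^k$ has $2^k$ consecutive monotone branches, each onto $J$. Their endpoints give assertion 1.

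Each quantity in assertion 2 alternates at the points $\xi_i$ between two values at least $\delta$ apart. If $R$ is the output of the circuit and $c$ is the midpoint of these values, then $R-c$ alternates in sign. It therefore has at least $2^k$ zeros. The degree of a sum, difference, product or quotient of rational functions is at most the sum of their degrees. Hence a circuit of depth $d$ has $\deg R\le2^d$, and so $d\ge k$.

With sign gates, the output of a gate of depth $d$ is rational of degree at most $2^d$ on each part of a partition of $J$ into intervals, where single points count as intervals. Let $\pi_d$ bound the number of parts, with $\pi_0=1$. An arithmetic gate at depth $d+1$ needs at most $2\pi_d$ parts. A sign gate is constant on each of at most $(2^{d+1}+1)\pi_d$ parts. Thus we may take $\pi_{d+1}=2^{d+2}\pi_d$, that is, $\pi_d=2^{d(d+3)/2}$.

The function $\operatorname{sign}(R-c)$ has depth $d+2$ and needs more than $2^k$ parts. Hence $(d+2)(d+5)\ge2k$, which proves assertion 3. $\square$

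An entry of $B_0+\Psi M\Psi^T$ can be formed in depth $O(\log m)$ from any factors of size polynomial in $m$. Therefore, every arithmetic circuit that produces such a representation with error less than $\delta/2$ has depth $m/\ell-O(\log m)$. In this model, **the depth of Algorithm 1 of [6] is optimal up to a factor $O(\log m)$**, even among approximate methods with any number of processors.

Assertion 1 also limits the attainable accuracy. Two initial scalings that differ by at most $2^{1-k}\delta$ produce matrices that differ by $2\delta$, although every condition number along both runs is less than $(1+\epsilon)/(1-\epsilon)$.

### 3.1. Obtaining the pairs from an objective function

Multiplying a pair by a positive scalar does not change the update. Given an $\epsilon$-tame run of length $m$, rescale so that $\|s_j\|=4^{-j}$, and set
$$x_j=-\sum_{i=j}^{m-1}s_i,\qquad d_j=-\sum_{i=j}^{m-1}(y_i-s_i).$$
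For $j<m$ we have $\frac23\le4^j\|x_j\|\le\frac43$ and $4^j\|d_j\|\le\frac43\epsilon$. The balls of radius $4^{-j}/8$ about these points are disjoint and do not contain $x_m=0$.

Let $\zeta$ be a smooth radial cutoff with a fixed profile, equal to one near the origin and supported in the ball of radius $1/8$. The function
$$f(x)=\tfrac12\|x\|^2+\sum_{j<m}d_j^T(x-x_j)\,\zeta\big(4^j(x-x_j)\big)$$
satisfies $\nabla f(x_{j+1})-\nabla f(x_j)=y_j$. It also satisfies $\|\nabla^2f-I\|=O(\epsilon)$ everywhere, with an absolute constant. Our examples thus arise from strongly convex functions whose condition numbers are arbitrarily close to one.

## 4. Hardness of linear systems and eigenvalues

In this section, we show that the updates can evaluate Boolean circuits. Unlike Theorem 1, the construction does not depend on sensitivity to the data, because each simulated gate corrects small errors in its input.

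Put $\sigma=\delta/2$, and encode a bit $u$ by the diagonal entry $1+u\sigma$. A *code matrix* is a diagonal matrix whose entries encode bits.

**Lemma 5.** *There are programs on two, three and one coordinates, respectively, that act on code matrices as*
$$\mathrm{NAND}:(u,v)\mapsto(1-uv,\,0),\qquad\mathrm{SPLIT}:(u,0,0)\mapsto(0,u,u),\qquad\mathrm{ERASE}:u\mapsto0.$$
*At each of these inputs $A$, the run is $\epsilon$-tame, $T(A)=0$, and the derivative of $\mathcal F$ vanishes in all symmetric directions.*

**Proof.** We first build a *cleaning program* on two coordinates. Consider the ordered pair of values $(1,1+\sigma)$. Send it to a pair of distinct points whose first member is $x_\psi$, and apply $\psi$. The images are distinct, because $x_\psi$ is the strict extremum of $\psi$. Repeat with the second member placed at $x_\psi$. Do the same for each member with $\chi$ and $x_\chi$. Finally, send the pair back to $(1,1+\sigma)$.

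The resulting function $g$ fixes both code values, and its derivative and its multiplier vanish at both. The cleaning program is the reset of coordinate 2 followed by the program for $g$. By (P4), it has
$$\mathcal F(A)=\operatorname{diag}\big(g(A_{11}-\tau A_{12}^2/A_{22}),\,1\big).$$
The derivative of this map is zero at $A=\operatorname{diag}(1+u\sigma,1)$. At such a matrix, $T$ is the product of (8), with $t=0$, and $I-e_2e_2^T$. Hence $T=0$.

Now apply this program to two coordinates of a larger code matrix, the second of which holds the bit $0$. By Lemma 1, its linearization sets the two corresponding rows and columns of a perturbation to zero and leaves all other entries unchanged.

**NAND.** Apply a transfer with source 2, using $(p,q)=(0,1)$ if $\phi>1$ and $(p,q)=(1,0)$ if $\phi<0$. In both cases, (6) is strictly increasing in the source value. For small $h$, coordinate 1 then holds one of four values
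$$z_{00}<z_{01}<z_{10}<z_{11}$$
in $J$, indexed by the input $(u,v)$.

We claim that, for points $z_1<\dots<z_i$ in $J$ with $i\ge3$, some realizable function has values $z_1'=z_2'<\dots<z_i'$ in $J$. Choose $\lambda>0$ with $[x_\psi-\lambda,x_\psi+\lambda]\subset J$. By Lemma 3, move $[z_1,z_i]$ onto the left half of this interval if $\phi>1$, and onto the right half if $\phi<0$.

Now translate by a distance in $[0,\lambda]$ in the available direction. One distance places the first point at $x_\psi$, and another places the second point there. The difference between the values of $\psi$ at these two points has opposite signs in the two positions. It therefore vanishes at an intermediate distance, where the two points lie on opposite sides of $x_\psi$. Apply that translation and then $\psi$. Since $\psi$ is strictly monotone to the right of $x_\psi$, the claim follows, after a decreasing bijection if necessary.

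Two applications of the claim merge $z_{00}$, $z_{01}$ and $z_{10}$ and keep $z_{11}$ separate. Send the two remaining values to $1+\sigma$ and $1$, respectively, and apply the cleaning program.

**SPLIT.** Apply a transfer to $\operatorname{diag}(x,I_2)$ with $p=e_1$ and $q=e_2$, and call the result $\operatorname{diag}(1,C(x))$. By (6),
$$C(1+\sigma)-C(1)=h^2\operatorname{diag}\left(\frac{\tau\sigma}{1+\sigma},\ \phi\sigma\right)+O(h^4),$$
which is nonsingular for small $h$. We can therefore choose an orthogonal matrix $O$ so that $Z=C(1)^{-1/2}O$ satisfies
$$Z^TC(1)Z=I,\qquad Z^TC(1+\sigma)Z=\operatorname{diag}(d_2,d_3),\qquad d_2,d_3\in J\setminus\{1\}.$$
Note that $Z^TZ=I+O(h^2)$.

The program begins with two pairs that change $I_2$ into $Z^TZ$, which exist by (P3). It then applies the transfer $(Z^{-1}e_1,Z^Te_2,h)$. These steps are tame for small $h$. By (P2), they produce $I_3$ if $u=0$ and $\operatorname{diag}(1,d_2,d_3)$ if $u=1$.

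For $i=2,3$, send the values $(1,d_i)$ in coordinate $i$ to $(1,1+\sigma)$, using coordinate 1 as the auxiliary coordinate. Finally, apply the cleaning program to coordinates $(2,1)$ and then to $(3,1)$. The two linearizations together set all three rows of a perturbation to zero, even inside a larger matrix. By (4), both $T$ and the derivative of $\mathcal F$ vanish.

**ERASE.** A reset has $\mathcal F\equiv1$ and $T\equiv0$. $\square$

**Theorem 2.** *Fix $\phi\notin[0,1]$ and $0<\epsilon\le1/2$. There are constants $\sigma,\omega>0$ and a logarithmic-space algorithm that converts a NAND circuit $\mathcal C$ with given inputs into $m=O(|\mathcal C|)$ pairs in dimension $n=O(|\mathcal C|)$ with the following properties.*

1. *Each pair is supported on at most three coordinates, and its entries belong to a fixed finite set of dyadic rationals.*
2. *The run from $B_0=I$ is $\epsilon$-tame. If $v\in\{0,1\}$ is the output of $\mathcal C$, then*
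$$\|B_m-(I+v\sigma e_1e_1^T)\|\le\sigma/10.\tag{9}$$
3. *Assertion 2 remains true if every nonzero entry of every pair is perturbed by at most $\omega$.*

**Proof.** By Lemma 5, we can choose $r\in(0,\sigma/10]$ as follows. For each gate, each code input $A^{\rm in}$ with code output $A^{\rm out}$, and each symmetric $A$ with $\|A-A^{\rm in}\|_\infty\le r$,
$$\|\mathcal F(A)-A^{\rm out}\|_\infty<\frac r2,\qquad\|T(A)\|_1,\ \|T(A)\|_\infty<\frac12,\qquad r\|N(A)\|_\infty<\frac12.\tag{10}$$

Suppose that a gate is applied to a matrix $B$ with $\|B-B^{\rm in}\|_\infty\le r$, where $B^{\rm in}$ is a code matrix that is a valid input for the gate. Symmetry gives $\|B-B^{\rm in}\|\le r$. By (4), applied to each initial segment of the gate, every intermediate matrix is within $O(r)$ in the two-norm of the one obtained from $B^{\rm in}$. The constant is independent of $n$. After decreasing $r$, all these runs are $\epsilon$-tame with a uniform margin.

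By compactness, this margin and the strict inequalities (10) persist when the pairs of each gate are perturbed by at most some $2\omega>0$ in each of the gate's coordinates. Replace the pairs by dyadic approximations within $\omega$. The rest of the proof then covers assertion 3 as well.

We claim that the gate produces a matrix within $r$ of the correct code matrix in the norm $\|\cdot\|_\infty$. Use the partition (4), and note that $\|X\|_\infty\le r$. By (10), a row belonging to the gate has total error at most
$$\|\mathcal F(A)-A^{\rm out}\|_\infty+\|T\|_\infty\|X\|_\infty\le r.$$
For any other row, let $x$ be the corresponding column of $X$, and let $e^T$ be the error in the rest of that row. Its new total error is
$$\|Tx\|_1+\|e+X^TNx\|_1\le\tfrac12\|x\|_1+\|e\|_1+\|x\|_1\|N\|_\infty\|X\|_\infty\le\|x\|_1+\|e\|_1\le r.$$
This proves the claim. Errors therefore do not accumulate, whatever the number of gates.

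Assign one coordinate to each node of $\mathcal C$, with coordinate 1 for the output, and add three scratch coordinates. Initially, all coordinates hold the bit $0$. An input bit $1$ is produced by NAND on two zeros.

To copy coordinate $i$ into a zero coordinate $j$, use two scratch coordinates $k$ and $l$. Apply SPLIT to $(i,j,k)$, then SPLIT to $(k,i,l)$, and then ERASE to $l$. To evaluate a node, copy its arguments into its own coordinate and the third scratch coordinate, and apply NAND. At the end, erase every coordinate except the first.

The final code matrix is $I+v\sigma e_1e_1^T$, which gives (9). Each node is replaced by a fixed list of pairs with relabeled coordinates, so logarithmic space suffices. $\square$

By (9), the cases $v=0$ and $v=1$ are separated by a constant gap in each of the following quantities:

- the entry $(B_m)_{11}$;
- the first component of the solution of $B_mz=e_1$;
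- the largest eigenvalue and the condition number of $B_m$;
- the entry $\gamma_m$ in (3) obtained by appending the pair $(e_1,e_1)$, which by (7) is a strictly monotone function of $(B_m)_{11}$.

**Approximating any one of them to a sufficiently small constant accuracy is thus P-hard, even on $\epsilon$-tame runs.**

For rational $\phi$, distinguishing the two cases of (9) on tame runs is also possible in polynomial time. Indeed, the updates of a tame run are Lipschitz on $\{\|B-I\|\le3/4\}$ with a constant depending only on $\phi$, so $O(m+\log n)$ bits of precision suffice. This promise problem is therefore P-complete.

## 5. The restricted Broyden class

In this section, we show that the hypothesis $\phi\notin[0,1]$ cannot be weakened. We assume that $B_0\succ0$, $y_j^Ts_j>0$ and $\phi_j\in[0,1]$, and we write $F_j$ for the $j$th update. With $P=I-sy^T/b$ and $\Sigma(B)=B-Bss^TB/a$, equation (2) becomes
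$$F(B;s,y)=\phi P^TBP+\tau\Sigma(B)+yy^T/b.$$
Since $v^T\Sigma(B)v=\min_t(v-ts)^TB(v-ts)$, positive definite matrices satisfy
$$B\preceq cB',\ \ c\ge1\quad\Longrightarrow\quad F_j(B)\preceq cF_j(B').\tag{11}$$
This gives the familiar nonexpansiveness in Thompson's metric [17], and it already excludes the oscillation in Theorem 1.

To obtain small depth, we combine three standard tools: Newton's method for Riccati equations [11], its parallel evaluation along a trajectory (see [9]), and the dyadic decomposition of Rademacher and Menshov.

Let $m\ge2$ and $\Lambda=\lceil\log_2m\rceil$. Consider at most $m$ steps of a recurrence $Z_{j+1}=G_j(Z_j)$, where $Z_0\succ0$ and $G_j=F_j+R_j$ with constant $R_j\succeq0$. The maps $G_j$ also satisfy (11). Call $X$ an *upper sequence* if $X_0=Z_0$ and $X_{j+1}\succeq G_j(X_j)$. Then $X\succeq Z$, where inequalities between sequences are termwise. The *Newton step* from $X$ is
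$$X_0^+=X_0,\qquad X_{j+1}^+=G_j(X_j)+\mathcal L_j(X_j^+-X_j),\tag{12}$$
where
$$\mathcal L_j(E)=\phi_jP_j^TEP_j+\tau_jQ_j^TEQ_j,\qquad Q_j=I-\frac{s_js_j^TX_j}{s_j^TX_js_j}.$$

**Lemma 6.** *If $X$ is an upper sequence and $X\preceq(1+\theta)Z$, then $X^+$ is an upper sequence and $X^+\preceq(1+\Lambda^2\theta^2)Z$.*

**Proof.** We omit the index $j$ on $s,P,Q,\phi$ and $\tau$. Note that $Q^TX_js=0$ and $Q^T\Sigma(B)Q=\Sigma(B)$. Hence
$$G_j(X_j)+\mathcal L_j(B-X_j)-G_j(B)=\tau\frac{Q^TBss^TBQ}{s^TBs}\succeq0.\tag{13}$$
Taking $B=X_j^+$ shows inductively that $X^+$ is an upper sequence. Define
$$E=X-Z,\qquad E^+=X^+-Z,\qquad\mathcal R_j(H)=\tau\frac{Q^THss^THQ}{s^TX_js}.$$
Taking $B=Z_j$ in (13) gives
$$\Delta_j:=E_{j+1}-\mathcal L_j(E_j)\succeq0,\qquad E^+_{j+1}\preceq\mathcal L_j(E_j^+)+(1+\theta)\mathcal R_j(E_j).\tag{14}$$

We next show that, for symmetric $H$,
$$\mathcal R_j(H)\preceq\mathcal L_j(HX_j^{-1}H)-\mathcal L_j(H)X_{j+1}^{-1}\mathcal L_j(H).\tag{15}$$
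Given $v$, put $z=X_{j+1}^{-1}\mathcal L_j(H)v$ and consider
$$\phi\,\|X_j^{-1}HPv-Pz\|_{X_j}^2+\tau\,\|X_j^{-1}HQv-Qz\|_{X_j}^2,$$
where $\|w\|_X^2=w^TXw$. Expanding and using $\mathcal L_j(X_j)\preceq X_{j+1}$ bounds this above by the right side of (15), evaluated at $v$. Applying the Cauchy–Schwarz inequality with $s$ to the second term bounds it below by $v^T\mathcal R_j(H)v$. This proves (15).

Let $\mathcal L_{k,j}=\mathcal L_{k-1}\circ\dots\circ\mathcal L_j$, with $\mathcal L_{k,k}$ the identity, and let $\theta'=\theta/(1+\theta)$. If $0\preceq H\preceq\theta'X_t$, then (15) telescopes to
$$\sum_{j=t}^{k-1}\mathcal L_{k,j+1}\big(\mathcal R_j(\mathcal L_{j,t}H)\big)\preceq\mathcal L_{k,t}(HX_t^{-1}H)\preceq\theta'\mathcal L_{k,t}(H).\tag{16}$$

For a dyadic interval of integers $\mathcal I=[t',t)$ of length less than $2^\Lambda$, set $H_{\mathcal I}=\sum_{i\in\mathcal I}\mathcal L_{t,i+1}(\Delta_i)$. Then $0\preceq H_{\mathcal I}\preceq E_t\preceq\theta'X_t$. For $j<m$, the range $[0,j)$ is a disjoint union of at most $\Lambda$ such intervals. Thus $E_j$ is a sum of at most $\Lambda$ matrices $\mathcal L_{j,t}H_{\mathcal I}$, and
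$$\mathcal R_j(E_j)\preceq\Lambda\sum_{\mathcal I:\,t\le j}\mathcal R_j(\mathcal L_{j,t}H_{\mathcal I}).$$
Each index $i$ belongs to at most $\Lambda$ of the intervals. Combining (14) and (16), we obtain
$$E_k^+\preceq\Lambda\theta\sum_{\mathcal I:\,t\le k}\mathcal L_{k,t}H_{\mathcal I}\preceq\Lambda^2\theta E_k\preceq\Lambda^2\theta^2Z_k.\qquad\square$$

**Theorem 3.** *Let $m,n\ge2$, $\phi_j\in[0,1]$ and $y_j^Ts_j>0$. Suppose that a number $\kappa$ is given with $\kappa^{-1}I\preceq B_j\preceq\kappa I$ for all $j$, and let $0<\rho\le1$. Then matrices satisfying $B_j\preceq X_j\preceq(1+\rho)B_j$ for $0\le j\le m$ can be computed by an arithmetic circuit of depth*
$$O\big(\log^4m\,\log n\,\log(m\kappa/\rho)\big)$$
*and of size polynomial in $m$, $n$ and $\log(\kappa/\rho)$. For rational data with $\kappa/\rho$ polynomially bounded in $m$ and $n$, the problem is in NC.*

**Proof.** The recurrence (12) is affine. Composing its maps along a binary tree evaluates it in depth $O(\log m\log n)$ and polynomial size. It remains to bound the number of consecutive Newton steps.

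**Step 1.** Let $X$ be an upper sequence for $Z_{j+1}=F_j(Z_j)$ with $X\preceq KZ$. We show that $O(\Lambda^2\log(mK/\rho))$ Newton steps reduce the factor $K$ to $1+\rho$.

Let $Z(\lambda)$ solve the recurrence with $R_j=\lambda(X_{j+1}-F_j(X_j))$, so that $Z(1)=X$ and $Z(0)=Z$. Since $R_j\preceq\lambda KZ_{j+1}$, induction with (11) gives
$$Z(c\lambda)\preceq cZ(\lambda)\quad(c\ge1),\qquad Z_j(\lambda)\preceq(1+jK\lambda)Z_j.$$
Put $\eta=1/(20\Lambda^2)$. Suppose that the current sequence is upper for $\lambda$ and is at most $(1+\eta)Z(\lambda)$. Then it is upper for $\lambda'=\lambda/(1+\eta)$ and is at most $(1+3\eta)Z(\lambda')$. By Lemma 6, one Newton step makes it at most $(1+\eta/2)Z(\lambda')$.

Repeat this from $\lambda=1$ until $mK\lambda\le\eta$. The sequence is now at most $(1+3\eta)Z$. Each further Newton step with $\lambda=0$ multiplies the relative error bound by at most $3/20$.

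**Step 2.** For a range $[u,v]$ of indices, we construct an upper sequence that starts from $X_u=\kappa I$ and satisfies $X_j\preceq2\kappa^2B_j$. By (11), the exact sequence $Z$ started from $\kappa I$ at index $u$ satisfies $B_j\preceq Z_j\preceq\kappa^2B_j$. A range with one update is therefore handled directly.

For a longer range, treat its halves $[u,t]$ and $[t,v]$ in parallel, obtaining $X'$ and $X''$. Since $X'_t\preceq2\kappa^2X''_t$, property (11) shows that
$$X'_u,\ \dots,\ X'_t,\ 2\kappa^2X''_{t+1},\ \dots,\ 2\kappa^2X''_v$$
is an upper sequence. It is at most $4\kappa^4Z$, and Step 1 reduces it to at most $2Z$, as required.

After $\Lambda$ levels we have such a sequence on $[0,m]$. Replace its first term by $B_0$, which keeps it upper, and apply Step 1 once more. In total, there are $O(\Lambda^3\log(m\kappa/\rho))$ consecutive Newton steps.

**Step 3.** For rational data, one exact Newton step is in NC, so we need only prevent growth in the lengths of the numbers. After each step, keep $X_0$ and replace each $X_j$ with $j\ge1$ by a dyadic matrix satisfying
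$$(1+(j-1)\mu)X_j\preceq\widetilde X_j\preceq(1+j\mu)X_j,\qquad\mu=\frac{\rho\eta}{4m}.$$
By (11), $\widetilde X$ is still upper. The extra factor is at most $1+\rho\eta/4$, which is absorbed by the slack in Step 1. All iterates lie between $\kappa^{-1}I$ and $8\kappa^5I$, so $O(\log(mn\kappa/\rho))$ bits per entry suffice. $\square$

Substituting $X_j$ for $B_j$ in (3) gives every entry of $\Gamma$ within a factor $1+\rho$. Tame runs satisfy the hypothesis with $\kappa=2$. Thus Theorem 1 fails for every $\phi\in[0,1]$, and Theorem 2 fails for rational $\phi\in[0,1]$ unless $\mathrm P=\mathrm{NC}$.

### 5.1. The role of the eigenvalue bound

For BFGS and DFP, small depth requires no bound on the eigenvalues. The interior of the restricted class behaves differently. A *comparator circuit* applies gates $(u,v)\mapsto(\max(u,v),\min(u,v))$ to pairs of bits [15]. Evaluating such circuits is conjectured not to be in NC [4].

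**Theorem 4.** *Fix a rational $\phi\in(0,1)$. Evaluating comparator circuits reduces in NC to the following problem: given rational pairs with $y_j^Ts_j>0$ and a rational vector $z$, approximate $z^TB_mz$ within a factor of two, where $B_0=I$.*

**Proof.** Write $A\approx_cA'$ if $c^{-1}A'\preceq A\preceq cA'$. This relation is preserved by congruences and, by (11), by updates.

We may insert elementary integer changes of basis between updates. If $W$ is their product so far, then by (P2) a pair $(s,y)$ in the current basis is output as $(Ws,W^{-T}y)$. These products and their inverses are computable in NC. The vector $z$ is the column of the final $W$ that corresponds to the output bit.

Encode the bits $0$ and $1$ by diagonal entries $K$ and $K^2$, using (P3). Keep one extra coordinate, numbered $0$, with value $1$. Consider a gate on coordinates $i$ and $j$, which hold code values $x$ and $x'$. In the basis $e_i+e_j,\ e_j$, their block is
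$$\begin{pmatrix}a&u\\u&c\end{pmatrix},\qquad(a,u,c)=(x+x',\,x',\,x').$$
Apply the pair $(e_i,e_i+qe_0)$, reset coordinate $i$, and interchange coordinates $i$ and $0$. By (2) and (P4), coordinate $0$ is again uncoupled with value $1$, and
$$(a,u,c)\mapsto\big(\phi q^2a+[1+\phi q^2],\ -\phi qu,\ c-\tau u^2/a\big).$$
Do this $2k$ times, alternating $q=1$ and $q=1/\phi$, where $k=O(\log K)$ satisfies $\phi^{2k}K\le1/6$.

First omit the bracketed term. Then $a$ alternates between $x+x'$ and $\phi(x+x')$. The Schur complement $d=c-u^2/a=xx'/(x+x')\ge K/2$ is unchanged, and $u^2/a$ is multiplied by $\phi$ each time. At the end, $a=x+x'$ and $u^2/a\le K/6\le d/3$. Hence $u^2/(ac)\le1/4$ and $d\le c\le4d/3$. The block is therefore $\approx_4\operatorname{diag}(\max(x,x'),\min(x,x'))$.

Along this simplified run, the $(1,1)$ entry of the inverse block is $c/(ad)\le1/(\phi K)$. Each bracketed term is at most $2/\phi$, so restoring it costs a factor of at most $1+2/(\phi^2K)$. For large $K$, the product of these $2k$ factors is at most $2$. Each gate is thus simulated within a factor of $8$.

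For a circuit with $g$ gates, take $K=K_0\,64^g$, where the integer $K_0\ge8$ is sufficiently large in terms of $\phi$. Then $z^TB_mz\le8^gK$ if the output is $0$, and $z^TB_mz\ge8^{-g}K^2\ge8^{g+1}K$ if it is $1$. $\square$

## 6. Conclusion

We showed that extending the compact representation from the restricted class to the full Broyden class changes the parallel complexity of evaluating it. For a fixed parameter and on tame runs, approximation to a small constant accuracy has polylogarithmic arithmetic depth when $\phi\in[0,1]$. For every other $\phi$, it requires linear arithmetic depth in two variables and is P-hard in growing dimension.

These bounds are asymptotic in $m$, and they do not question the efficiency of the algorithms in [6] when only a few pairs are stored. They also do not cover rules, such as SR1, in which the parameter depends on the current matrix. It remains open whether they hold when all pairs come from one quadratic function, or when the steps are generated by the limited-memory method itself.
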